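\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ch}{\mathcal{E}}
\newcommand{\Clean}{\textsc{Clean}}
\newcommand{\Update}{\textsc{Update}}
\newcommand{\Pass}{\textsc{Pass}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\title{Linear Convergence Is Optimal for Robustly Learning a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
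\maketitle

\begin{abstract}
Cheng, Diakonikolas, Ge and Soltanolkotabi proved that gradient descent robustly estimates the
mean of a spherical Gaussian. They proposed linear convergence, and the extension to an unknown
covariance, as further goals. We determine, up to $\log\log$ factors, how fast any statistical
query algorithm can converge when both the mean and the covariance are unknown.

Suppose that the covariance has condition number at most $\kappa$, where
$d^{\Omega(1)}\le\kappa\le 2^{o(d)}$, and allow $\poly(\kappa)$ queries of tolerance
$1/\poly(\kappa)$. Without outliers, one round of queries suffices. With any fixed fraction of
outliers, we show that $\Omega(\log\kappa/\log\log\kappa)$ rounds are necessary, which can be
almost linear in $d$. We also give a polynomial-time reweighting algorithm that reaches total
variation error $O(\eps\log(1/\eps))$ in $O(\log\kappa\,(\log\log\kappa)^2)$ rounds. Finally,
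even for identity covariance, gradient methods on the softmax objective of Cheng et al., started
from uniform weights, need $\Omega(\log d/\log\log d)$ iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian is learned from clean data by computing two averages. Outliers change this picture.
Since the works \cite{DKKLMS16,LRV16}, it has been known that a constant fraction of them can be
tolerated in polynomial time, even with an error independent of the dimension \cite{DKKLMS16}.
The resulting algorithms are iterative: they compute some averages, reweight the data, and
start again. We study the following problem.

\begin{definition}[Contaminated Gaussians]
Let $\GG_\kappa$ be the set of Gaussians $\NN(\mu,\Sigma)$ on $\R^d$ with $\|\mu\|_2\le1$ and
$\kappa^{-1}I\preceq\Sigma\preceq I$. A distribution $Q$ is an \emph{$\eps$-corruption} of $P$ if
their total variation distance is at most $\eps$. The corruption is \emph{additive} if
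$Q=(1-\eps)P+\eps P'$ for some distribution $P'$. Given access to $Q$, the task is to estimate
$P\in\GG_\kappa$.
\end{definition}

For $\Sigma=I$, Cheng, Diakonikolas, Ge and Soltanolkotabi \cite{CDGS20} showed that the
iteration can be plain gradient descent on the spectral norm of the reweighted covariance, or on
its softmax. Their iteration bound is a large polynomial. They named linear convergence as the
ultimate goal, and covariance estimation as a next task. But it is not clear that linear
convergence is the limit. A better objective or a Newton step might converge quadratically, and
a well-chosen list of averages might remove the need to iterate at all. So we ask:
\begin{quote}\it
How many iterations does robust estimation inherently require?
\end{quote}

To allow every objective and every update rule, we use statistical queries \cite{Kearns98}.

\begin{definition}[Rounds of statistical queries]
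In each round, a statistical query (SQ) algorithm submits a batch of measurable functions
$\phi:\R^d\to[-1,1]$. For each of them, an oracle returns a number within the \emph{tolerance}
$\tau$ of $\E_Q\phi$. A batch may depend on earlier answers and on random coins. The algorithm
has \emph{complexity} $q$ if it makes at most $q$ queries in total and $\tau\ge1/q$. Its
computation is unrestricted.
\end{definition}

The gradient, the Hessian and all higher derivatives of an expected loss are averages, and one
round can evaluate them at many points. Reweighting methods have the same form: the weight of a
point is a function of that point and of earlier averages.

{\em We show that when the covariance is unknown, no algorithm in this model converges
substantially faster than linearly, and that a nearly matching rate is attainable.}

\subsection{Overview of Results and Contributions}

The trivial estimate $\hat\mu=0$ has Mahalanobis error at most $\sqrt\kappa$. Our main result says
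that each round improves on this by a small factor only.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $0<\eps<1/2$, $r\ge1$,
$q\ge2$ and $d\ge C\log q$, and suppose that
\[
R:=\sqrt\kappa\,\Big(\frac{\eps}{C\,r\log^5q}\Big)^{r}\ \ge\ 1 .
\]
For every $r$-round SQ algorithm of complexity $q$, there are $P=\NN(\mu,\Sigma)\in\GG_\kappa$, an
additive $\eps$-corruption of $P$, and a valid oracle, such that
$\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\ge R$ with probability at least $0.45$. Likewise, there is such an
instance with $\mu=0$ on which the estimate $\hat\Sigma$ violates
$R^{-1}\Sigma\prec\hat\Sigma\prec R\,\Sigma$ with probability at least $0.45$.
\end{theorem}

The number and the precision of the queries enter only through $\log q$. Even with $2^{cd}$
queries of tolerance $2^{-cd}$, a round gains only a factor $\poly(dr/\eps)$.

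For the upper bound, the known fast algorithms shrink the condition number by a constant factor
at a time, and solve a robust mean estimation problem in dimension $d^2$ for each such step
\cite{CDGW19,LY20}. This costs $\log\kappa\cdot\poly(\log d)$ iterations. We replace the product
by a sum, up to $\log\log$ factors, and keep the error $O(\eps\log(1/\eps))$ of these works.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps$ be at most a universal constant $\eps_0$, and let $\ell=\ln(2d\kappa/\eps)$. There is a
deterministic SQ algorithm with $O(\ell\log^2\ell)$ rounds that, given any $\eps$-corruption of
$P\in\GG_\kappa$, outputs a Gaussian within total variation distance $O(\eps\log(1/\eps))$ of $P$.
Its complexity, its running time and the time to evaluate each query are
$\poly(d,1/\eps,\log\kappa)$.
\end{theorem}

Running times refer to real arithmetic with eigendecompositions. Together, the two theorems
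determine the round complexity.

\begin{corollary}\label{cor:tight}
Fix $\eps\le\eps_0$, let $d^{\Omega(1)}\le\kappa\le2^{o(d)}$, and allow complexity $\poly(\kappa)$.
The number of rounds needed to learn $P\in\GG_\kappa$ from an $\eps$-corruption, to total variation
distance $O(\eps\log(1/\eps))$, is at least $\Omega(\log\kappa/\log\log\kappa)$ and at most
$O(\log\kappa\,(\log\log\kappa)^2)$.
\end{corollary}

Without outliers, one round of the same complexity suffices: query the first two moments,
truncated to a ball of radius $\poly(d\kappa)$. Thus outliers raise the number of rounds from one to
$(\log d)^{1\pm o(1)}$ when $\kappa=d$, and from one to $d^{0.99\pm o(1)}$ when
$\kappa=2^{d^{0.99}}$. Corollary~\ref{cor:comm} transfers the lower bound to distributed protocols
that run on samples.

Theorem~\ref{thm:lower} says nothing when $\kappa=1$, which is the setting of \cite{CDGS20}. There
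we prove a linear speed limit for gradient methods on their objectives.

\begin{theorem}[informal statement]\label{thm:gd-informal}
There are $\eps$-corruptions of $\NN(\mu,I)$ on which gradient descent, mirror descent and momentum
methods on the softmax objective, started from uniform weights, need $\Omega(\log d/\log\log d)$
iterations to reach constant error.
\end{theorem}

The formal version is Theorem~\ref{thm:gd}.

\subsection{Related Work}

The convergence analysis of \cite{CDGS20} was simplified and improved in
\cite{ZJS22,HLZ20,ORT26}. Filters with polylogarithmically many iterations appear in \cite{DHL19}.
Our algorithm uses several known ingredients: gradual preconditioning and final refinement
\cite{DKKLMS16,CDGW19,LY20}, and the trace of a matrix power as a potential \cite{DKKLT22,DKPP22}.
The new ingredient is the schedule. We allow each preconditioning step to fail in a few
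directions, which makes it take $O(1)$ rounds, and return to these directions later.

The SQ lower bounds of \cite{DKS17,DKS19,DGKPX26} for robust estimation bound the number and
the precision of the queries, regardless of rounds. Our problem has an efficient SQ algorithm, so
a bound of that kind is not available. From \cite{DKS17} we borrow the use of a random hidden
direction and the correction of moments by Legendre polynomials.

The closest published lower bounds concern a single round. Kasiviswanathan et al.\
\cite{KLNRS11} and Daniely and Feldman \cite{DF19} separated non-adaptive from adaptive SQ
learning. Dagan and Feldman \cite{DF20} did so for large-margin halfspaces, by matching moments with
a small mixture component at a larger scale. We put this idea in the form of a channel that can be
composed with itself, which gives a round elimination argument in the spirit of \cite{MNSW98}.
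Theorem~\ref{thm:gd-informal} follows the pattern of the classical chain constructions for
first-order methods \cite{NY83}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} using two filtering lemmas, whose proofs are
in Appendix~\ref{apx:filter}. Section~\ref{sec:disc} discusses what remains.
Appendix~\ref{apx:gd} treats gradient methods for identity covariance.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm,
and $Y\bullet Z=\tr(Y^\top Z)$. A \emph{density matrix} is a PSD matrix of trace one. The total
variation norm of a measure $\nu$ is $|\nu|$. For $P=\NN(\mu,\Sigma)$ and
$\hat P=\NN(\hat\mu,\hat\Sigma)$, let
\[
\err(\hat P,P)=\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F .
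\]
When it is below a small constant, this quantity is symmetric up to a constant factor. By
Pinsker's inequality, the total variation distance is $O(\err(\hat P,P))$.

\paragraph{Background on Orthogonal Polynomials.}
The Legendre polynomials satisfy $|p_i|\le1$ and $|p_i'|\le i(i+1)/2$ on $[-1,1]$, and
$\int_{-1}^1p_ip_j=2\delta_{ij}/(2i+1)$ \cite{Szego}. Let $h_i$ be the orthonormal Hermite
polynomials. For standard normals $g,g'$ with correlation $\rho$, we have
$\E\,h_i(g)h_j(g')=\rho^i\delta_{ij}$. The density $\gamma_\sigma$ of $\NN(0,\sigma^2)$ has derivatives
\begin{equation}\label{eq:hermite}
\gamma_\sigma^{(i)}(s)=(-\sigma)^{-i}\sqrt{i!}\;h_i(s/\sigma)\gamma_\sigma(s),
\qquad\text{so that}\qquad \|\gamma_\sigma^{(i)}\|_{L_1}\le\sigma^{-i}\sqrt{i!}\,.
\end{equation}

\paragraph{Background on Gaussian Polynomials.}
If $z\sim\NN(m,\Lambda)$ and $H$ is symmetric, then
\begin{equation}\label{eq:var}
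\Var(v^\top z+z^\top Hz)=\|\Lambda^{1/2}(v+2Hm)\|_2^2+2\|\Lambda^{1/2}H\Lambda^{1/2}\|_F^2 .
\end{equation}
An affine function $f$ of a Gaussian satisfies $\E f^4\le3(\E f^2)^2$. By hypercontractivity, a
polynomial of degree at most two satisfies $\|f\|_{L_t}\le(t-1)\|f\|_{L_2}$ for $t\ge2$ \cite{OD14}.

\section{Structural Result: Each Round Uncovers One Scale}\label{sec:lower}

In our hard instance the inliers lie very close to a hyperplane. Its slope is a sum of $r$
independent random vectors of geometrically decreasing lengths. At each of these scales we place a
small group of outliers, which cancels the low-order moments of everything at finer scales. A query
that knows the slope to a given scale can discard the outliers of that scale. A query that does not
know it sees only low-order moments. The next two lemmas make this precise.

\begin{lemma}[A channel that erases moments]\label{lem:channel}
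Let $0<\eta<1$, let $K$ be a positive integer, and let $a_0=\eta/(3K^4)$. There is a randomized map
$\Ch:\R\to\R$ such that:
\begin{enumerate}
\item It tosses a coin, independently of its input, and with probability $1-\eta$ returns its input.
\item If $|a|\le a_0$, then $|\Ch(a)|\le1$ and $\E\,\Ch(a)^i=\E\,\Ch(0)^i$ for all $0\le i<K$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A fixed query sees only low moments]\label{lem:visible}
Let $K\ge200$ be even and let $n\ge4K$. Let $x\sim\NN(0,I_n)$ and $u\sim\NN(0,I_n/n)$ be independent.
Fix $\phi:\R^n\times\R\to[-1,1]$, and a measurable family of signed measures $\nu_x$ on $[-1,1]$ with
$|\nu_x|\le2$ and $\int t^i\,d\nu_x(t)=0$ for all $0\le i<K$. Then
\[
\Delta(u):=\E_x\int\phi(x,u^\top x+t)\,d\nu_x(t)
\qquad\text{satisfies}\qquad \E_u|\Delta(u)|\le4\cdot2^{-K/2}.
\]
\end{lemma}

Their proofs are in Sections~\ref{sec:channel} and~\ref{sec:visible}. We first deduce the theorem.

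\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $r\le q$, since deleting empty rounds only increases $R$. Let $K$ be the least even
integer that is at least $200+8\log_2q$, and put
\[
n=d-1,\qquad \eta=\eps/r,\qquad L=2K/a_0=6K^5r/\eps .
\]
If $C$ is large enough, then $n\ge4K$ and $81R^2L^{2r}\le\kappa$.

\medskip\noindent\emph{The instance.}
Draw a uniform sign $b$ and independent vectors $u_1,\dots,u_r\sim\NN(0,I_n/n)$. Given these, define
$Q$ as follows. Draw $x\sim\NN(0,I_n)$ and $g\sim\NN(0,1)$, and set
\begin{equation}\label{eq:chain}
y_{r+1}=b+g/R,\qquad y_j=u_j^\top x+\Ch(y_{j+1}/L)\quad(j=r,\dots,1),
\end{equation}
using independent copies of the channel. Let $Q$ be the law of $(x,y_1)$.

With probability $(1-\eta)^r\ge1-\eps$, independently of $(x,g)$, all the coins tell the channels to
return their inputs. In that case
\[
y_1=\beta^\top x+L^{-r}(b+g/R),\qquad\text{where }\beta=\sum_{j=1}^rL^{1-j}u_j .
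\]
So $Q$ is an additive $\eps$-corruption of $\NN(\mu_b,\Sigma)$, where
\[
\mu_b=\begin{pmatrix}0\\ bL^{-r}\end{pmatrix},\qquad
\Sigma=U\begin{pmatrix}I&0\\0&(RL^r)^{-2}\end{pmatrix}U^\top,\qquad
U=\begin{pmatrix}I&0\\\beta^\top&1\end{pmatrix}.
\]
Note that $\Sigma$ does not depend on $b$, and that $\|\Sigma^{-1/2}(\mu_1-\mu_{-1})\|_2=2R$. The
vector $\beta$ is a centered spherical Gaussian with $\E\|\beta\|_2^2\le2$. By Chebyshev's inequality,
$\|\beta\|_2\le2$ except with probability $2/n\le0.01$. Then $\|U\|_2,\|U^{-1}\|_2\le3$, and after
dividing all data by $3$ the Gaussian lies in $\GG_\kappa$. This fixed rescaling affects nothing else,
so we ignore it.

\medskip\noindent\emph{The ideal run.}
Let $Q_j$ be the law of $(x,y_1)$ when $y_{j+1}$ is replaced by $0$ in \eqref{eq:chain}. It depends
only on $u_1,\dots,u_j$. In the \emph{ideal run}, each query $\phi$ of round $j$ is answered by
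$\E_{Q_j}\phi$. Hence the queries of round $j$ are determined by $u_1,\dots,u_{j-1}$ and the coins of
the algorithm, and the output does not depend on $b$.

We show that these answers are almost always valid. Condition on the coins and on
$u_1,\dots,u_{j-1}$, and fix a query $\phi$ of round $j$. Let $\phi'(x,y)$ be the expectation of
$\phi(x,y_1)$ when \eqref{eq:chain} is continued from $y_j=y$. This is a fixed function with values in
$[-1,1]$. Define
\[
\nu_x=\E\Big[\mathbf 1\{|y_{j+1}|\le2K\}\,\big(\Law\Ch(y_{j+1}/L)-\Law\Ch(0)\big)
\;\Big|\;x,b,u_{j+1},\dots,u_r\Big],
\]
where $\Law$ refers to the randomness of the channel alone. The family $\nu_x$ does not depend on
$u_j$. By Lemma~\ref{lem:channel}, it satisfies the hypotheses of Lemma~\ref{lem:visible}. With
$\Delta$ defined from $\phi'$ and $\nu_x$,
\[
|\E_Q\phi-\E_{Q_j}\phi|\le|\Delta(u_j)|+2\Pr\big[\,|y_{j+1}|>2K\;\big|\;b,u_{j+1},\dots,u_r\big].
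\]
If $|g|\le K$ and $|u_i^\top x|\le K$ for all $i>j$, then downward induction gives $|y_i|\le K+1$ for
all $i>j$. Each of these conditions fails with probability at most $4e^{-K}$, because
$\E e^{g}\le2$ and $\E e^{u_i^\top x}=(1-1/n)^{-n/2}\le2$. Averaging over $b,u_j,\dots,u_r$, we get
\[
\E\,|\E_Q\phi-\E_{Q_j}\phi|\le4\cdot2^{-K/2}+8re^{-K}\le\frac1{100q^2}.
\]
So the errors of all the answers have expected sum at most $1/(100q)$. By Markov's inequality, with
probability at least $0.99$ every answer in the ideal run is within $1/q$ of the truth.

\medskip\noindent\emph{Conclusion.}
Let the oracle answer a query $\phi$ of round $j$ by $\E_{Q_j}\phi$ when this is valid, and by
$\E_Q\phi$ otherwise. With probability at least $0.98$, the real run equals the ideal run and the
Gaussian lies in $\GG_\kappa$. The ideal output is at Mahalanobis distance at least $R$ from $\mu_b$
for at least one of the two values of $b$. Hence with probability at least $0.48$ the instance is
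admissible and the error is at least $R$. Some fixed admissible instance therefore has failure
probability at least $0.45$.

For the covariance, take $y_{r+1}=g$ if $b=1$ and $y_{r+1}=g/R$ if $b=-1$. The same argument applies,
and now $\mu=0$. For $v=(-\beta,1)$, the value of $v^\top\Sigma v$ is either $L^{-2r}$ or
$L^{-2r}/R^2$. No number is strictly within a factor $R$ of both.
\end{proof}

The lower bound in Corollary~\ref{cor:tight} follows by taking $r=c\log\kappa/\log\log\kappa$ for a
small constant $c$. Then $R\ge\kappa^{1/4}$, so the two Gaussians $\NN(\mu_{\pm1},\Sigma)$ have total
variation distance $1-o(1)$, and the ideal output cannot be close to both.

\begin{corollary}\label{cor:comm}
Suppose that $N$ users hold independent samples from $Q$. In each of $r$ rounds, a server contacts a new
group of users, and each of them replies with $s$ bits. The reply may depend on the user's sample, on
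random coins, and on the earlier rounds. Then Theorem~\ref{thm:lower} holds for this protocol, with
$q=20N2^s$ and with probability $0.4$ in place of $0.45$.
\end{corollary}

\begin{proof}
For each user in the current round and each possible reply, query the probability of that reply.
Sample the reply from any distribution consistent with the answers. This distribution is within total
variation distance $2^s/q$ of the true one. So an $r$-round SQ algorithm of complexity $q$ simulates
the protocol up to total variation distance $N2^s/q=0.05$.
\end{proof}

\subsection{Erasing the Moments of the Finer Scales}\label{sec:channel}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
With probability $1-\eta$, return $a$. Otherwise, return $a$ if $|a|>a_0$, and if $|a|\le a_0$ return a
sample from the following density on $[-1,1]$:
\[
k_a(t)=\frac12+\frac{1-\eta}{\eta}\sum_{i=1}^{K-1}\frac{2i+1}2\,\big(p_i(0)-p_i(a)\big)\,p_i(t).
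\]
The $i$-th summand is at most $\frac32i^3|a|$ in absolute value. Hence
$k_a\ge\frac12-\frac{3K^4a_0}{2\eta}=0$, and $k_a$ integrates to one by orthogonality. For
$1\le i<K$, orthogonality also gives
\[
\E\,p_i(\Ch(a))=(1-\eta)p_i(a)+(1-\eta)\big(p_i(0)-p_i(a)\big)=(1-\eta)p_i(0).
\]
This does not depend on $a$, and $p_0,\dots,p_{K-1}$ span the polynomials of degree less than $K$.
\end{proof}

\subsection{Hiding Behind a Random Slope}\label{sec:visible}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
Let $\psi_x(s)=\int\phi(x,s+t)\,d\nu_x(t)$, so that $|\psi_x|\le2$. For fixed $x$, the variable
$u^\top x$ is normal with standard deviation $\sigma_x=\|x\|_2/\sqrt n$. Let
$c_i(x)=\E_g[\psi_x(\sigma_xg)h_i(g)]$, so that $\sum_ic_i(x)^2\le4$. Let $x'$ be an independent copy
of $x$, and let $\rho$ be the cosine of the angle between them. Then
\begin{equation}\label{eq:mehler}
\E_u\Delta(u)^2=\E_{x,x'}\E_u\big[\psi_x(u^\top x)\,\psi_{x'}(u^\top x')\big]
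=\E_{x,x'}\sum_{i\ge0}c_i(x)c_i(x')\rho^i .
\end{equation}

We first bound the low coefficients. Suppose $\sigma=\sigma_x\ge1/2$ and $i<K$. By \eqref{eq:hermite},
\[
c_i(x)=\frac{(-\sigma)^i}{\sqrt{i!}}\int\phi(x,y)\int\gamma_\sigma^{(i)}(y-t)\,d\nu_x(t)\,dy .
\]
Expand $\gamma_\sigma^{(i)}(y-t)$ in powers of $t$. The terms of degree less than $K$ vanish against
$\nu_x$. For $|t|\le1$, the integral form of the remainder shows that its $L_1(dy)$ norm is at most
$\|\gamma_\sigma^{(i+K)}\|_{L_1}/K!$. Therefore
\[
|c_i(x)|\le\frac{2\sigma^{-K}\sqrt{(i+K)!}}{\sqrt{i!}\;K!}
=\frac{2\sigma^{-K}}{\sqrt{K!}}\binom{i+K}{K}^{1/2}\le\frac{2\cdot4^K}{\sqrt{K!}} .
\]
When $\sigma_x,\sigma_{x'}\ge1/2$, the terms with $i<K$ in \eqref{eq:mehler} thus contribute at most
$4K\,16^K/K!\le2^{-K}$, where we used $K\ge200$.

By Cauchy--Schwarz, the terms with $i\ge K$ contribute at most $4\rho^K$. Moreover,
\[
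\E\rho^K=\frac{1\cdot3\cdots(K-1)}{n(n+2)\cdots(n+K-2)}\le(K/n)^{K/2}\le2^{-K}.
\]
Finally, the sum in \eqref{eq:mehler} is always at most $4$. The Chernoff bound for $\chi^2_n$ gives
$\Pr[\sigma_x<1/2]\le(e^{3/4}/4)^{n/2}\le2^{-K}$. Altogether,
$\E_u\Delta(u)^2\le(1+4+8)2^{-K}\le16\cdot2^{-K}$.
\end{proof}

\section{Algorithmic Result: Attaining the Linear Rate}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Split $Q=G+B$, where $G=\min(P,Q)$ is the good part.
Then $|B|=|P-G|\le\eps$. The algorithm maintains a weight function $w:\R^d\to[0,1]$, which only
decreases. Let $\LL$ be the $(d+1)$-dimensional space of affine functions on $\R^d$. We use three
quadratic forms on $\LL$:
\[
\Gamma(f)=\int f^2\,dP,\qquad S_w(f)=\int wf^2\,dQ,\qquad B_w(f)=\int wf^2\,dB .
\]
The form $\Gamma$ encodes both $\mu$ and $\Sigma$. The algorithm also maintains a known positive
definite form $A$, which it tries to shrink to $\Gamma$. Set
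\[
\theta=\frac1{120},\qquad\zeta=\frac{\eps^2}{\ell^2},\qquad W=\frac{2(d+1)}\zeta,\qquad
T=\lceil\log_2(6W\kappa)\rceil=O(\ell).
\]

Call a decrease of $w$ \emph{safe} if the mass it removes from $wG$ is at most $2\zeta$ plus the mass
it removes from $wB$. We will make $O(\ell\log^2\ell)$ decreases, all of them safe. For small
$\eps_0$, the terms $2\zeta$ then add up to at most $\eps$, so that $|P-wG|\le3\eps$ at all times. By
Cauchy--Schwarz, $\int f^2\,d(P-wG)\le3\sqrt\eps\,\Gamma(f)$ for $f\in\LL$. Consequently,
\begin{equation}\label{eq:sandwich}
\Gamma/2\preceq S_w\preceq\Gamma+B_w .
\end{equation}
We also maintain the invariants
\begin{equation}\label{eq:inv}
S_w\preceq A\preceq6W\kappa\,\Gamma,\qquad\text{and}\qquad
f(x)^2\le WA(f)\ \text{ for all $f\in\LL$ whenever $w(x)>0$}.
\end{equation}
The second one keeps our queries polynomially bounded.

\paragraph{Initialization.}
Let $w$ be the indicator of $\{1+\|x\|_2^2\le W\}$. This is a safe decrease from $w\equiv1$ by
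Markov's inequality. For $f=a+v^\top x$, let $A(f)=A_0(f):=W(a^2+\|v\|_2^2)$. Since
$a^2+\|v\|_2^2\le2(a+v^\top\mu)^2+3\|v\|_2^2\le3\kappa\Gamma(f)$, we have
$A_0\preceq3W\kappa\Gamma$. Also $f(x)^2\le A_0(f)$ whenever $w(x)>0$. So \eqref{eq:inv} holds.

\paragraph{Updating the preconditioner.}
The subroutine \Update{} takes one round. It queries $S_w$ in an $A$-orthonormal basis, to spectral
error $\theta/2$, and so obtains a form $A'$ with
\begin{equation}\label{eq:update}
S_w\preceq A'\preceq S_w+\theta A .
\end{equation}
It replaces $A$ by $A'$, and sets $w(x)=0$ wherever $\sup_ff(x)^2/A'(f)>W$. This supremum is the sum
of squares of an $A'$-orthonormal basis. By \eqref{eq:sandwich}, its expectation under $P$ is at most
$2(d+1)$, so the decrease is safe. Since $S_w\preceq A_0$, induction gives $A'\preceq2A_0$. Thus
\eqref{eq:inv} is preserved.

\paragraph{Filtering.}
The next two lemmas are proved in Appendix~\ref{apx:filter}. In both, the procedure makes only safe
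decreases, at most one per round, and uses polynomial resources as in Theorem~\ref{thm:upper}.

\begin{lemma}[Cleaning a subspace]\label{lem:clean}
Let $V\subseteq\LL$ have dimension $k$, and let $p\ge2$ be an integer. There is a procedure
$\Clean(V,p)$ with $O(p\log p)$ rounds, after which $B_w\le\theta A$ on a subspace of $V$ of
codimension at most $k^{4/p}/4$. If $k^{4/p}\le2$, this subspace is all of $V$. In that case the
procedure also estimates the matrix of $\Gamma$ in an $A$-orthonormal basis of $V$, with Frobenius
error $O(\sqrt\eps)$.
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Suppose that $A\preceq3\Gamma$, and that we know a Gaussian $\hat P$ with
$\err(\hat P,P)=O(\sqrt\eps)$. Then $O(\ell\log^2\ell)$ further rounds yield a Gaussian with error
$O(\eps\log(1/\eps))$.
\end{lemma}

With $p=8$, cleaning takes $O(1)$ rounds, but may miss $\sqrt k$ unknown directions. To miss none we
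need $p\approx\log k$. The idea of the algorithm is to run through all $T$ scales with the cheap filter.
One call to the expensive filter then locates the directions that were missed, and the next pass works
on these alone. We call a subspace $F\subseteq\LL$ \emph{settled} if $B_w\le\Gamma/16$ on $F$. A settled
subspace stays settled, because $w$ only decreases.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Robust Gaussian Estimation in Few Rounds}

\smallskip
Let $p_0=\lceil4\log_2(d+1)\rceil$ and $p_1=\lceil4\log_2(2T^2)\rceil$. The subroutine $\Pass(p)$
repeats the following $T$ times: let $V$ be the $A$-orthogonal complement of $F$, run $\Clean(V,p)$,
and run \Update.
\begin{enumerate}
\item Initialize $w$ and $A$, and let $F=\{0\}$.
\item Repeat $\lceil\log_2\log_2(d+1)\rceil$ times:
\begin{enumerate}
\item Run $\Pass(8)$.
\item Run $\Clean(\LL,p_0)$, let $A_{\rm old}=A$, and run \Update. Let $F$ be the span of the
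eigenvectors of $A$ relative to $A_{\rm old}$ with eigenvalue at least $1/6$.
\end{enumerate}
\item Run $\Pass(p_1)$ and then $\Clean(\LL,p_0)$, obtaining an estimate $\hat\Gamma$ of $\Gamma$.
\item Read off a Gaussian from $\hat\Gamma$, refine it using Lemma~\ref{lem:refine}, and return it.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[Effect of a pass]\label{lem:pass}
Suppose that $F$ is settled and has codimension $k$. After $\Pass(p)$, we have $A\le3\Gamma$ on a
subspace of $\LL$ of codimension at most $T\lfloor k^{4/p}/4\rfloor$.
\end{lemma}

\begin{proof}
Consider one repetition, and let $V'\subseteq V$ be the subspace given by Lemma~\ref{lem:clean}. On
$V'$ we have $B_w\le A/8$. The same holds on $F$, because $\Gamma\preceq2A$. These two subspaces are
$A$-orthogonal. So for $f=f_1+f_2$ with $f_1\in F$ and $f_2\in V'$,
\[
B_w(f)\le2B_w(f_1)+2B_w(f_2)\le A(f)/4 .
\]
By \eqref{eq:sandwich} and \eqref{eq:update}, the new form satisfies $A'\le\Gamma+A/2$ on $F\oplus V'$.
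Now intersect these $T$ subspaces. On the intersection, the final form is at most
$2\Gamma+2^{-T}\cdot6W\kappa\Gamma\le3\Gamma$.
\end{proof}

\begin{lemma}[Locating the missed directions]\label{lem:settle}
Suppose that $A\le3\Gamma$ on a subspace of codimension $k$ before Step 2(b). Then the subspace $F$
produced by that step is settled and has codimension at most $k$.
\end{lemma}

\begin{proof}
After cleaning, $B_w\preceq\theta A_{\rm old}$ on all of $\LL$. So the new form satisfies
$\Gamma/2\preceq A\preceq\Gamma+2\theta A_{\rm old}$. On the given subspace, $A\ge A_{\rm old}/6$. By the
Courant--Fischer theorem, $F$ has codimension at most $k$. On $F$ we have
$\Gamma\ge(1/6-2\theta)A_{\rm old}\ge A_{\rm old}/7$, and hence $B_w\le7\theta\Gamma\le\Gamma/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k_i$ be the codimension of $F$ after $i$ iterations of Step 2, so that $k_0=d+1$. By
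Lemmas~\ref{lem:pass} and~\ref{lem:settle}, $F$ is always settled and $k_{i+1}\le T\sqrt{k_i}$. That is,
$k_{i+1}/T^2\le(k_i/T^2)^{1/2}$. Step 2 therefore ends with codimension $k\le2T^2$. Then
$k^{4/p_1}\le2$, and the pass in Step 3 gives $A\preceq3\Gamma$ on all of $\LL$.

By Lemma~\ref{lem:clean}, $\hat\Gamma$ now has Frobenius error $O(\sqrt\eps)$ in any $\Gamma$-orthonormal
basis. Viewing $\hat\Gamma$ as a bilinear form, put
\[
\hat\mu_i=\hat\Gamma(1,x_i)/\hat\Gamma(1,1),\qquad
\hat\Sigma_{ij}=\hat\Gamma(x_i-\hat\mu_i,\;x_j-\hat\mu_j).
\]
These formulas are affine equivariant. In coordinates where $P$ is standard, the basis
$(1,x_1,\dots,x_d)$ is $\Gamma$-orthonormal. It follows that
$\err(\NN(\hat\mu,\hat\Sigma),P)=O(\sqrt\eps)$, and Lemma~\ref{lem:refine} gives the claimed error.

Step 2 has $O(\log\ell)$ iterations of $O(T+p_0\log p_0)$ rounds each. Step 3 takes
$O(Tp_1\log p_1+p_0\log p_0)$ rounds. Since $T,p_0=O(\ell)$ and $p_1=O(\log\ell)$, the total, including
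Step 4, is $O(\ell\log^2\ell)$. This count is fixed in advance, and it bounds the number of decreases
of $w$ as promised. Finally, $w$ is stored as a product of that many explicit factors, so each query
can be evaluated in polynomial time.
\end{proof}

\section{Discussion}\label{sec:disc}

For a Gaussian with unknown covariance, the linear convergence sought in \cite{CDGS20} is essentially
the best that any SQ algorithm can achieve. The obstruction does not come from the choice of an
objective. It is present even though the hard instance is a linear model with standard Gaussian
covariates, in which only the response is corrupted.

Our results have three limitations. First, the bounds of Corollary~\ref{cor:tight} differ by a factor
$O((\log\log\kappa)^3)$. Second, Theorem~\ref{thm:lower} does not constrain algorithms that inspect
several raw samples together. Third, it needs an ill-conditioned covariance and an affine invariant
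error measure. We do not know whether general SQ algorithms need $(\log d)^{\Omega(1)}$ rounds to
estimate, in Euclidean norm, the mean of an arbitrary distribution with bounded covariance.

\begin{thebibliography}{DKK{\etalchar{+}}22}
\bibitem[CDGS20]{CDGS20} Y.~Cheng, I.~Diakonikolas, R.~Ge, M.~Soltanolkotabi. High-dimensional robust
mean estimation via gradient descent. ICML 2020.
\bibitem[CDGW19]{CDGW19} Y.~Cheng, I.~Diakonikolas, R.~Ge, D.~Woodruff. Faster algorithms for
high-dimensional robust covariance estimation. COLT 2019.
\bibitem[DF19]{DF19} A.~Daniely, V.~Feldman. Locally private learning without interaction requires
separation. NeurIPS 2019.
\bibitem[DF20]{DF20} Y.~Dagan, V.~Feldman. Interaction is necessary for distributed learning with
privacy or communication constraints. STOC 2020.
\bibitem[DGK+26]{DGKPX26} I.~Diakonikolas, C.~Gao, D.~Kane, A.~Pensia, D.~Xie. Robust regression with
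adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[DHL19]{DHL19} Y.~Dong, S.~Hopkins, J.~Li. Quantum entropy scoring for fast robust mean
estimation and improved outlier detection. NeurIPS 2019.
\bibitem[DKK+16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust
estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem[DKK+22]{DKKLT22} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li, K.~Tian. Clustering mixture
models in almost-linear time via list-decodable mean estimation. STOC 2022.
\bibitem[DKPP22]{DKPP22} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas. Streaming algorithms for
high-dimensional robust statistics. ICML 2022.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust
estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
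\bibitem[DKS19]{DKS19} I.~Diakonikolas, W.~Kong, A.~Stewart. Efficient algorithms and lower bounds for
robust linear regression. SODA 2019.
\bibitem[HLZ20]{HLZ20} S.~Hopkins, J.~Li, F.~Zhang. Robust and heavy-tailed mean estimation made simple,
via regret minimization. NeurIPS 2020.
\bibitem[Kea98]{Kearns98} M.~Kearns. Efficient noise-tolerant learning from statistical queries.
J.~ACM, 1998.
\bibitem[KLN+11]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, A.~Smith. What can we
learn privately? SIAM J.~Comput., 2011.
\bibitem[LRV16]{LRV16} K.~Lai, A.~Rao, S.~Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem[LY20]{LY20} J.~Li, G.~Ye. Robust Gaussian covariance estimation in nearly-matrix multiplication
time. NeurIPS 2020.
\bibitem[MNSW98]{MNSW98} P.~B.~Miltersen, N.~Nisan, S.~Safra, A.~Wigderson. On data structures and
asymmetric communication complexity. J.~Comput.\ Syst.\ Sci., 1998.
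\bibitem[NY83]{NY83} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem[ORT26]{ORT26} R.~Oliveira, Z.~Rico, P.~Thompson. The optimization landscape of robust
high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting.
arXiv:2611.14966.
\bibitem[Sze75]{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. AMS, 1975.
\bibitem[ZJS22]{ZJS22} B.~Zhu, J.~Jiao, J.~Steinhardt. Robust estimation via generalized quasi-gradients.
Information and Inference, 2022.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:upper}}\label{apx:filter}

Both filtering lemmas rest on the same two tools.

\begin{lemma}[One exponentiated step]\label{lem:step}
Let $s\ge0$ be a known function with $\E_Ps\le1$. In one round of complexity $O(1/\zeta)$, we can safely
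decrease $w$ to $w'$ with $\int w's\,dQ\le3$.
\end{lemma}

\begin{proof}
The function $m(\alpha)=\int wse^{-\alpha s}\,dQ$ is nonincreasing, and its integrand is at most
$1/\alpha$. Estimate it to within $1/2$ at $\alpha=\zeta,2\zeta,\dots,\lceil1/\zeta\rceil\zeta$. Take the
first $\alpha$ whose estimate is at most $5/2$; the last one qualifies. Set $w'=we^{-\alpha s}$. Then
$\int w's\,dQ=m(\alpha)\le3$.

The mass removed from $wG$ is at most $\alpha\,\E_Ps\le\alpha$. The total mass removed is
$\int_0^\alpha m\ge2(\alpha-\zeta)$, because $m\ge2$ up to the previous grid point. So the mass removed
from $wB$ is at least $\alpha-2\zeta$, and the decrease is safe.
\end{proof}

\begin{lemma}[From averages to the spectral norm]\label{lem:potential}
Let $N_w$ be $D\times D$ matrices that satisfy $I\preceq N_{w'}\preceq N_w$ whenever the algorithm
decreases $w$ to $w'$. Suppose that one round estimates $N_w$ to spectral error $1/(2p)$. Suppose also
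that, for every density matrix $Y$, we can decrease $w$ in $O(1)$ rounds so that $Y\bullet N_w\le c$.
Then, for an integer $p\ge2$, we can reach $\|N_w\|_2\le3cD^{2/p}$ in $O(p\log p)$ rounds.
\end{lemma}

\begin{proof}
Let $\Psi=\tr(N_w^p)/((3c)^pD)$. First use $Y=I/D$. This gives $\tr N_w\le cD$, and so $\Psi\le D^p$.

In each later step, find $M$ with $N_w\preceq M\preceq(1+1/p)N_w$, and use $Y=M^{p-1}/\tr M^{p-1}$. Let
$N'\preceq M$ be the resulting matrix. If $v$ is a unit eigenvector of $N'$ with eigenvalue $\lambda$,
Jensen's inequality gives $v^\top M^{p-1}v\ge(v^\top Mv)^{p-1}\ge\lambda^{p-1}$. Hence
\[
\tr(N'^p)\le N'\bullet M^{p-1}\le c\tr(M^{p-1})\le3c\tr(N_w^{p-1})\le3cD^{1/p}\big(\tr N_w^p\big)^{1-1/p},
\]
where the last step is H\"older's inequality. This says that the new potential is at most
$\Psi^{1-1/p}$. After $\lceil p\ln p\rceil$ steps we have $\Psi\le D$, which implies the claim.
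\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
If $k=0$, do nothing. Otherwise let $z(x)\in\R^k$ list an $A$-orthonormal basis of $V$, and let
$\varphi=zz^\top/3\in\R^{k^2}$. Under $P$ we have $z\sim\NN(m,\Lambda)$, with
$\Lambda+mm^\top\preceq2I$ because $\Gamma\preceq2A$. By \eqref{eq:var}, for symmetric $H$,
\[
\Var_P(z^\top Hz)\le2\tr\big((H(\Lambda+mm^\top))^2\big)\le8\|H\|_F^2 .
\]
So the covariance of $\varphi$ under $P$ is at most $I$. Also $\|\E_P\varphi\|_2\le W$, and by
\eqref{eq:inv} we have $\|\varphi\|_2\le W$ wherever $w>0$. Let $\bar\varphi$ be the mean of $\varphi$
under the normalization of $wQ$, and put
\[
N_w=I+\int w\,(\varphi-\bar\varphi)(\varphi-\bar\varphi)^\top dQ .
\]
Replacing $\bar\varphi$ by any other center can only increase this matrix. In particular, $N_w$
decreases with $w$.

Let $Y$ be a density matrix with orthonormal eigenvectors $e_i$. In one round, estimate
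$Q[e_i^\top\varphi\le t]$ to within $0.1$, for all $i$ and all integers $|t|\le W+3$. Let $\xi_i$ be the
least $t$ whose estimate is at least $1/2$. By Chebyshev's inequality,
$|\xi_i-e_i^\top\E_P\varphi|\le3$. With $\xi=\sum_i\xi_ie_i$, the function
$s=(\varphi-\xi)^\top Y(\varphi-\xi)/10$ therefore has $\E_Ps\le1$. Lemma~\ref{lem:step} then achieves
$Y\bullet N_w\le31$. By Lemma~\ref{lem:potential}, we reach $\|N_w\|_2\le93k^{4/p}$ in $O(p\log p)$ rounds.

By Cauchy--Schwarz, we now have
\begin{equation}\label{eq:bad}
\Big\|\int w(\varphi-\bar\varphi)\,dB\Big\|_2^2\le93\,\eps\,k^{4/p}.
\end{equation}
The matrix of $B_w$ on $V$ is $3\int w\varphi\,dB$. By \eqref{eq:bad}, its squared Frobenius distance
from $3|wB|\bar\varphi$ is at most $900\eps k^{4/p}$. Since $S_w\preceq A$ and $|wQ|\ge1/2$, we have
$3|wB|\bar\varphi\preceq2\eps I\preceq(\theta/2)I$. So the number of eigenvalues of $B_w$ above $\theta$
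is at most $3600\eps k^{4/p}/\theta^2\le k^{4/p}/4$, for small $\eps_0$. This proves the first claim.

Finally, suppose $k^{4/p}\le2$. The definition of $\bar\varphi$ gives
\[
|wG|\,(\bar\varphi-\E_P\varphi)=\int w(\varphi-\bar\varphi)\,dB-\int(\varphi-\E_P\varphi)\,d(P-wG).
\]
The first term has norm $O(\sqrt\eps)$ by \eqref{eq:bad}. So does the second, by Cauchy--Schwarz and
$|P-wG|\le3\eps$. One more round estimates $3\bar\varphi$, and $3\,\E_P\varphi$ is the matrix of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $t=\ln(1/\eps)$. Suppose we know that $\err(\hat P,P)\le\delta$, where $\delta$ is below a small
constant. We show how to reach error $O(\sqrt{\eps\delta}+\eps t)$ in $O(\ell\log\ell)$ rounds. Starting
from $\delta=O(\sqrt\eps)$, repeating this $O(\log t)$ times gives error $O(\eps t)$, as required.

Work in coordinates where $\hat P$ is standard. Then $P=\NN(m,\Lambda)$ with
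$\|m\|_2+\|\Lambda-I\|_F=O(\delta)$. Let $\varphi(x)=(x,(xx^\top-I)/\sqrt2)$, an element of the direct sum
of $\R^d$ and the symmetric matrices. We have $\|\E_P\varphi\|_2=O(\delta)$, and so \eqref{eq:var} gives
\[
\|\E_P\varphi\varphi^\top-I\|_2\le C_1\delta\le1
\]
for a universal constant $C_1$. Since $A\preceq3\Gamma$, \eqref{eq:inv} gives $\|\varphi\|_2=O(W)$
wherever $w>0$.

For a density matrix $Y$, the function $s_Y=\varphi^\top Y\varphi$ is a convex combination of squares of
quadratic polynomials $f$ with $\E_Pf^2\le2$. Hypercontractivity gives $\|s_Y\|_{L_t(P)}\le8t^2$. With
$a=8et^2$, it follows that
\begin{equation}\label{eq:tail}
\E_P(s_Y-a)_+\le a^{1-t}\,\E_Ps_Y^t\le\eps a .
\end{equation}
Taking $Y$ of rank one and using $|P-wG|\le3\eps$, we obtain
\begin{equation}\label{eq:lost}
\int\varphi\varphi^\top d(P-wG)\preceq4\eps a\,I .
\end{equation}
Let $\delta'=C_1\delta+4\eps a$, and define
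\[
N_w=2I+\frac1{\delta'}\Big(\int w\,\varphi\varphi^\top dQ-I\Big)
\ \succeq\ I+\frac1{\delta'}\int w\,\varphi\varphi^\top dB ,
\]
where the inequality uses \eqref{eq:lost}. By \eqref{eq:tail}, we may apply Lemma~\ref{lem:step} to
$(s_Y-a)_+/\delta'$. Afterwards,
\[
\int ws_Y\,dQ\le\E_Ps_Y+a|B|+\int w(s_Y-a)_+\,dB\le1+5\delta',
\]
that is, $Y\bullet N_w\le7$. Lemma~\ref{lem:potential} with $p=p_0$ now yields
$\int w\,\varphi\varphi^\top dB\preceq O(\delta')I$ in $O(\ell\log\ell)$ rounds. Together with
\eqref{eq:lost} and Cauchy--Schwarz, this gives
\[
\Big\|\int w\varphi\,dQ-\E_P\varphi\Big\|_2
\le\Big\|\int w\varphi\,dB\Big\|_2+\Big\|\int\varphi\,d(P-wG)\Big\|_2=O(\sqrt{\eps\delta'}).
\]
So one more round estimates $m$ and $\Lambda+mm^\top$, and hence $\Lambda$, with error
$O(\sqrt{\eps\delta'})=O(\sqrt{\eps\delta}+\eps t)$.
\end{proof}

\section{Gradient Methods for Identity Covariance}\label{apx:gd}

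We work in the limit of infinitely many samples. Let $\mu_w$ and $\Sigma_w$ be the mean and the
covariance of the normalization of $wQ$. The softmax objective of \cite{CDGS20} is
$\rho^{-1}\ln\tr\exp(\rho\Sigma_w)$. Its gradient at the point $x$ is $x^\top Y(x-2\mu_w)$, where $Y$ is
proportional to $\exp(\rho\Sigma_w)$.

\begin{definition}
A \emph{spectral gradient method} starts from $w_0\equiv1$. In iteration $j$, it forms a matrix $Y_j$ by
applying some function to the eigenvalues of $\Sigma_{w_j}$, and computes
$g_j(x)=x^\top Y_j(x-2\mu_{w_j})$. It then lets $w_{j+1}(x)$ be any bounded nonnegative measurable
function of $(g_0(x),\dots,g_j(x))$ with $\int w_{j+1}\,dQ>0$.
\end{definition}

The functions chosen may depend on $Q$ in any way. Projection onto the capped simplex of \cite{CDGS20}
shifts all weights equally and clips them. So the definition covers projected gradient descent, entropic
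mirror descent and momentum, with arbitrary step sizes. It covers the spectral norm objective with the
subgradient that averages over the top eigenspace. It does not cover methods that pick one vector from a
degenerate eigenspace.

\begin{theorem}\label{thm:gd}
Let $0<\eps<1/2$ and $R\ge1$, and let $J$ be a positive integer with
$d\ge\lceil512R^2J^3/\eps^3\rceil^J$. There is an $\eps$-corruption of some $\NN(\mu,I)$ on which every
spectral gradient method has $\|\mu_{w_j}-\mu\|_2=R$ for all $j<J$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/(4J)$, $\lambda=4R^2/\eta^2$ and $m=\lceil2\lambda/\eta\rceil$, so that $d\ge m^J$. Choose
subspaces $\R^d=V_0\supset V_1\supset\dots\supset V_J\supset V_{J+1}=\{0\}$, of dimensions $d_0=d$ and
$d_i=m^{J-i}$ for $1\le i\le J$. Let the unit vector $e$ span $V_J$, and let $\mu=Re$. Write $\Pi_i$ for
the projection onto $V_i$, and $t_i(x)=\|\Pi_ix\|_2^2/d_i$. Call $V_i\cap V_{i+1}^\perp$ the $i$-th
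\emph{block}.

Say that $x\sim\NN(\mu,I)$ is \emph{typical} if $t_i(x)\le2R^2/\eta$ and $t_{i-1}(x)\ge1/2$ for all
$1\le i\le J$. By Markov's inequality, each upper bound fails with probability at most $\eta$. Each lower
bound fails with probability at most $8/m\le\eta$, by comparison with a central $\chi^2$ variable and
Chebyshev's inequality.

We obtain $Q$ by modifying $x$. If $x$ is not typical, replace it by $0$. If $x$ is typical, then for each
$1\le i\le J$, with probability $\eta$ replace it by its $i$-th \emph{decoy}; with the remaining
probability keep it. This changes $x$ with probability at most $3J\eta\le\eps$. To define the decoy, put
\[
a_i=\frac{\lambda-(1-i\eta)\,t_i(x)}{\eta}\in\Big[\frac\lambda{2\eta},\frac\lambda\eta\Big].
\]
The $i$-th decoy agrees with $x$ on $V_{i-1}^\perp$ and vanishes on $V_{i+1}$. It has squared norm
$a_id_i$ in block $i$, and squared norm $\|\Pi_{i-1}x\|_2^2-a_id_i$ in block $i-1$. The latter is
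nonnegative, since $\|\Pi_{i-1}x\|_2^2\ge md_i/2$. Its directions in these two blocks are independent and
uniform, with one exception. The sign of the last decoy $y$ along $e$ is biased so that
\begin{equation}\label{eq:bias}
\eta\,\E[e^\top y\mid x]+(1-J\eta)\,e^\top x=0 .
\end{equation}
This is possible because $a_J\ge2R^2/\eta^3\ge(e^\top x)^2/\eta^2$. Observe that the $i$-th decoy has the
same values $t_0,\dots,t_{i-1}$ as $x$. Also, $Q$ is invariant under orthogonal maps of each of the blocks
$0,\dots,J-1$.

Let $j<J$, and suppose that $w$ is a function of $(t_0,\dots,t_j)$. By symmetry, $\mu_w$ is a multiple of
$e$. Only a typical $x$ and its last decoy have a component along $e$, and they have the same weight. So
$\mu_w=0$ by \eqref{eq:bias}.

By symmetry again, $\Sigma_w$ is block diagonal and scalar on each block. We claim that it is scalar on
all of $V_{j+1}$. The decoys $i\le j$ vanish on this subspace. A typical $x$ and its decoys $i>j$ all have
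weight $w(x)$. For $j<l\le J$, their contribution to $\int wt_l\,dQ$ is
\[
w(x)\big((1-l\eta)\,t_l(x)+\eta a_l\big)=w(x)\lambda .
\]
This does not depend on $l$. So $\Sigma_w$ has the same average eigenvalue on each of
$V_{j+1},\dots,V_J$, which proves the claim.

Consequently, the gradient at $w$ is a function of $(t_0,\dots,t_{j+1})$. By induction, $w_j$ is a
function of $(t_0,\dots,t_j)$ for every $j<J$. Hence $\mu_{w_j}=0$.
\end{proof}

\end{document}
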